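# Minimax Recovery of Functional Principal Component Scores and Their Predictive Distributions from Sparse to Dense Designs

Claude

*Autonomous unpublished manuscript*

*Abstract:* The functional principal component scores of a new subject must be recovered from $m^*$ noisy measurements, with eigenfunctions learned from $n$ other subjects who have $m$ measurements each. Gajardo, Dai and Müller obtained an error bound that requires $m^*$ to grow slowly and that, for sparse training data, is at best $(\log n/n)^{1/9}$. We determine the minimax rate. For processes that are Hölder continuous of order $\alpha\in(0,1]$ in mean square, it is
$$n^{-1/2}+m^{*-1/2}+\{nm\min(nm,m^*)\}^{-2\alpha/(4\alpha+1)},$$
with no restriction linking $n$, $m$ and $m^*$, and without Gaussianity or knowledge of the design density. For $\alpha\ge1/4$ the last term is negligible, so two noisy measurements per training subject give the same rate as complete curves. We also construct predictive distributions that shrink to the true scores at the optimal rate in the 2-Wasserstein metric. They are asymptotically calibrated when $m^*\to\infty$ and $m^*=o(\min\{n,(nm)^{4\alpha}\})$, and this threshold is sharp for regions of root-$m^*$ size. A shrinkage bound for entire trajectories, free of eigengap conditions, is included.

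## 1. Introduction

### 1.1 Perspective and background

In longitudinal studies a subject's trajectory is commonly summarized by a few functional principal component scores. Let $X$ be a process on $[0,1]$ with mean $\mu$, covariance function $\Gamma$ and covariance operator $\Xi$. With $(\lambda_k,\phi_k)$ the eigenpairs of $\Xi$ in decreasing order and $X^c=X-\mu$,
$$X=\mu+\sum_{k\ge1}\xi_k\phi_k,\qquad \xi_k=\langle X^c,\phi_k\rangle. \tag{1.1}$$
The scores are not observed. Each curve is seen only at finitely many times and with noise, and $\mu$ and the $\phi_k$ are unknown. The standard remedy, due to Yao, Müller and Wang (2005), is to insert pooled estimates of $\mu$ and $\Gamma$ into the best linear predictor of $\xi_k$.

The behavior of this predictor as sampling becomes dense was studied by Dai, Müller and Tao (2018) for Gaussian processes, and in general by Gajardo, Dai and Müller (2021), referred to below as GDM. Theorem 1 of GDM concerns a new subject with $m^*$ measurements and twice differentiable $\mu$ and $\Gamma$. It bounds the error of the plug-in score by
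$$O_p(m^{*-1/2}+m^*c_n),\qquad\text{provided } m^*c_n\to0, \tag{1.2}$$
where $c_n$ is the uniform convergence rate of the mean and covariance estimates (Zhang and Wang, 2016). The bound eventually deteriorates as the new subject is measured more often. At the best $m^*$ it is $(\log n/n)^{1/9}$ for sparse and about $(\log n/n)^{1/6}$ for dense training data. The same restriction on $m^*$ enters the results of GDM on predictive distributions, which are the conditional laws of the scores or the trajectory given the subject's data.

Eigenfunction estimation is now well understood (Hall, Müller and Wang, 2006; Zhou, Wei and Yao, 2025; Yan and Yao, 2026). For fixed $k$ and smoothness $s$, the optimal $L^2$ rate is $n^{-1/2}+(nm)^{-s/(2s+1)}$. Transferring this rate to scores by the Cauchy–Schwarz inequality cannot give better than $m^{*-1/2}+n^{-2/5}$ in the sparse setting of GDM. Nembe (2026) propagates covariance estimation error to plug-in predictions, and Patilea and Wang (2024) study integrals of a discretely observed curve against given functions. For completely observed Gaussian data, Koltchinskii, Löffler and Nickl (2020) estimate linear functionals of eigenvectors efficiently. To our knowledge, the optimal rate for the scores of discretely observed curves has not been determined.

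### 1.2 Innovations and outline of the approach

We obtain three results.

1. The minimax rate for the scores is found for all $n,m,m^*$ and all Hölder exponents $\alpha\in(0,1]$. Under the assumptions of GDM it is $m^{*-1/2}+n^{-1/2}$, which replaces (1.2) and needs no side condition.
2. Estimated predictive distributions attain this rate in the Wasserstein metric. We identify how large $m^*$ may be before calibrated inference at the scale $m^{*-1/2}$ becomes impossible.
3. The shrinkage rates of GDM for trajectories are improved, and their conditions on eigengaps and on $m^*$ are removed.

These rates are attained by a new estimator; we make no claim about the plug-in predictor itself. A score depends on $\phi_k$ only through one integral. The estimate of $\phi_k$ may therefore be noisy, even inconsistent in $L^2$, as long as its integrals have small bias and variance. We obtain such an estimate by expanding a spectral projection around a coarse pilot estimate and estimating each factor of the expansion from a separate subsample.

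Several ingredients have precedents. Hall, Müller and Wang (2006) showed that eigenvalues are root-$n$ estimable from sparse data, and Cai and Hall (2006) showed that prediction can be easier than estimation in functional regression. Taylor expansion with independent subsamples is developed in Koltchinskii and Li (2023). The critical exponent $1/4$ and lower bounds based on randomly signed bumps are classical for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Discarding terms with too many high-frequency factors goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). In the present problem the target is random and is itself observed with error, which produces a term in the rate that couples the two sample sizes.

Section 2 contains the estimator and the minimax theorems. Section 3 treats predictive distributions and Section 4 discusses limitations. All proofs are in the Supplement.

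## 2. Optimal Recovery of Functional Principal Components from Sparse to Dense Sampling

Let $X_1,\dots,X_n,X^*$ be independent copies of a jointly measurable process $X$. For $m,m^*\ge2$ we observe the sampling times and
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij}\quad(i\le n,\ j\le m),\qquad Y_j^*=X^*(T_j^*)+\epsilon_j^*\quad(j\le m^*).$$
The target is the vector $\boldsymbol\xi_K^*=(\xi_1^*,\dots,\xi_K^*)^T$ of scores of $X^*$. Fix $\alpha\in(0,1]$, $L\ge1$, $\delta>0$ and $K\ge1$, and assume the following.

**(X1)** Curves, times and errors are mutually independent. The times are i.i.d. with an unknown density $f\ge1/L$ that is Lipschitz with constant $L$.

**(X2)** $\sup_tEX^4(t)\le L$. The errors are i.i.d. with mean zero, variance $\sigma^2\ge1/L$ and fourth moment at most $L$.

**(X3)** $E\{X(s)-X(t)\}^2\le L|s-t|^{2\alpha}$ for all $s,t$.

**(B1)** $\lambda_k-\lambda_{k+1}\ge\delta$ for $k=1,\dots,K$.

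Let $\mathcal F_\alpha$ be the class of laws satisfying these conditions. Every model covered by Theorem 1 of GDM, whose proof uses $\sigma^2>0$, lies in $\mathcal F_1$ for some $L$ and $\delta$. Brownian motion, which that theorem excludes, has $\alpha=1/2$. If training subjects have unequal numbers of measurements, our upper bounds apply with $m$ the smallest number and our lower bounds with $m$ the largest. Put
$$N=nm,\qquad N^*=\min(N,m^*),\qquad r=n^{-1/2}+m^{*-1/2}+(NN^*)^{-2\alpha/(4\alpha+1)}. \tag{2.1}$$

To define the estimator, let $a=\min(\alpha,1/4)$ and $q=\lceil2/a\rceil$. Write $[x]$ for the largest power of two not exceeding $x\ge1$, and set
$$J_0=[n^{1/4}],\quad J_f=[n^{1/2}],\quad J_2=[(NN^*)^{1/(4a+1)}],\quad J_1=\min(J_2,[N]).$$
Then $J_0\le J_f\le J_1\le J_2$. Let $P^J$ be the orthogonal projection of $L^2[0,1]$ onto step functions on $J$ equal cells, and abbreviate $P_l=P^{J_l}$ for $l=0,1,2$. Let $\kappa_t$ be $J_2$ times the indicator of the cell of length $1/J_2$ containing $t$, so that $\langle\kappa_t,g\rangle=(P_2g)(t)$. We write $(g\otimes h)x=\langle h,x\rangle g$, and "ave" for an arithmetic mean.

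Select disjoint groups $I_f,I_\mu,I_0,\dots,I_q$ of training subjects, each of size $2n_0$, where $n_0=\lfloor n/(2q+6)\rfloor$. The score estimates are set to zero if $n_0=0$ or $J_0<K$. Otherwise they are computed in four steps.

*Step 1: design density.* Let $\tilde f$ be the histogram density of $\{T_{i1}:i\in I_f\}$ on $J_f$ equal cells, and put $\hat f=\max\{\tilde f,1/(2L)\}$.

*Step 2: covariance estimates and pilot.* Let $A_i$ and $B_i$ be the averages of $Y_{ij}\kappa_{T_{ij}}/\hat f(T_{ij})$ over $j\le m/2$ and over $j>m/2$. Arrange each $I_l$ into $n_0$ disjoint pairs $(i,i')$ and define
$$\hat G_l=\frac1{2n_0}\sum_{(i,i')}(A_i-A_{i'})\otimes(B_i-B_{i'}),\qquad l=0,\dots,q.$$
The pilot estimate is $\Xi_0=P_0(\hat G_0+\hat G_0^T)P_0/2$. Let $(\theta_k,u_k)$ be its eigenvalues and orthonormal eigenfunctions on the range of $P_0$, in decreasing order. The sign of $\phi_k$, which is arbitrary, is fixed by $\langle\phi_k,u_k\rangle\ge0$.

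*Step 3: bias correction.* For complex $z$ put
$$R_0=(z-\Xi_0)^{-1}P_1,\qquad R_1=z^{-1}(P_2-P_1),\qquad \hat\Delta_l=\hat G_l-\Xi_0 .$$
Let $\Omega_p$ be the set of words $\omega\in\{0,1\}^p$ containing at most one letter 1. Define
$$\hat\psi_k=\operatorname*{Res}_{z=\theta_k}\ \sum_{p=0}^q\sum_{\omega\in\Omega_p}R_{\omega_p}\hat\Delta_p\cdots R_{\omega_1}\hat\Delta_1R_0u_k,\qquad 
\hat\phi_k=\frac{\hat\psi_k}{\max(\langle u_k,\hat\psi_k\rangle,1/2)^{1/2}} . \tag{2.2}$$
The sum is a rational function of $z$ with real coefficients, so $\hat\phi_k$ is a real step function. The term $p=0$ contributes $u_k$.

*Step 4: the new subject.* Let $\ell=\lfloor m^{*1/2}\rfloor$. Divide $[0,1]$ into $\lfloor\ell^{1/2}\rfloor$ equal cells. On each cell let $\bar X$ be the mean of those $Y_j^*$, $j\le\ell$, whose times fall in the cell, or zero if there are none. Using $\bar X$ as a control variate, set
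$$\hat Z=\operatorname*{ave}_{j>\ell}\frac{Y_j^*-\bar X(T_j^*)}{\hat f(T_j^*)}\kappa_{T_j^*}-\operatorname*{ave}_{i\in I_\mu,\ j\le m}\frac{Y_{ij}-\bar X(T_{ij})}{\hat f(T_{ij})}\kappa_{T_{ij}},\qquad \hat\xi_k^*=\langle\hat Z,\hat\phi_k\rangle. \tag{2.3}$$

**Theorem 1.** *There is a constant $C$, depending only on $\alpha,L,\delta,K$, such that for all $n\ge1$, $m,m^*\ge2$, $k\le K$ and $t>0$,*
$$\sup_{\mathcal F_\alpha}P\big(|\hat\xi_k^*-\xi_k^*|>tr\big)\le C(t^{-1}+n^{-1/4}).$$
*Thus $|\hat\xi_k^*-\xi_k^*|=O_p(r)$ as $n\to\infty$, for arbitrary sequences $m(n)$ and $m^*(n)$. If $\alpha\ge1/4$, then*
$$|\hat\xi_k^*-\xi_k^*|=O_p(m^{*-1/2}+n^{-1/2}). \tag{2.4}$$

The estimator is the same for every $\alpha\ge1/4$. The next result shows that the rate cannot be improved. Its loss compares absolute values, so it holds under any sign convention.

**Theorem 2.** *Let $L$ be sufficiently large in terms of $K$ and $\delta$. There is $c>0$, depending only on $\alpha,\delta,K$, such that for all $n\ge1$, $m,m^*\ge2$ and $k\le K$,*
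$$\inf_{\check\xi}\ \sup_{\mathcal F_\alpha}P\big(\big||\check\xi|-|\xi_k^*|\big|\ge cr\big)\ge c,$$
*where the infimum is over all functions of the data of all $n+1$ subjects. If the supremum is restricted to Gaussian processes and errors, the bound holds with $N^*$ replaced by $m^*$ in (2.1). The lower bound $n^{-1/2}+m^{*-1/2}$ persists when the training curves are observed completely and without noise.*

For $\alpha\ge1/4$ there is therefore no transition in the training frequency $m$. This distinguishes scores from means, covariances and eigenfunctions, whose rates are slower under sparse than under dense sampling.

For $\alpha<1/4$ a transition does occur. Define
$$M_n=\min\{n,(nm)^{4\alpha}\}. \tag{2.5}$$
The rate is $m^{*-1/2}$ as long as $m^*\le M_n$. If $(nm)^{4\alpha}<n$, further measurements on the new subject reduce the error only at the slower rate $(nm\,m^*)^{-2\alpha/(4\alpha+1)}$, until it reaches the floor $n^{-1/2}+(nm)^{-4\alpha/(4\alpha+1)}$. The complete-curve rate (2.4) holds for all $m^*$ exactly when $m\gtrsim n^{(1-4\alpha)/(4\alpha)}$.

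## 3. Predictive Distributions for Scores and Trajectories

Following GDM, the $K$-truncated predictive distribution $\mathcal P_K^*$ is the conditional law of $\boldsymbol\xi_K^*$ given the new subject's data. Some statements below use the following condition.

**(X4)** The process and the errors are Gaussian.

Under (X4), $\mathcal P_K^*=N(\tilde{\boldsymbol\xi}_K^*,\Sigma_K^*)$, where $\tilde{\boldsymbol\xi}_K^*$ is the best linear predictor based on the true parameters. Write $\Phi_K=(\phi_1,\dots,\phi_K)^T$ and $\hat\Phi_K=(\hat\phi_1,\dots,\hat\phi_K)^T$, and define
$$V=\sigma^2\int\frac{\Phi_K\Phi_K^T}{f},\qquad \hat\sigma^2=\operatorname*{ave}_{j>\ell}\{Y_j^*-\bar X(T_j^*)\}^2,\qquad \hat V=\hat\sigma^2\int\frac{\hat\Phi_K\hat\Phi_K^T}{\hat f}.$$
Our estimated predictive distribution is
$$\hat{\mathcal P}_K^*=N(\hat{\boldsymbol\xi}_K^*,\hat V/m^*). \tag{3.1}$$
Let $\mathcal A_x$ be the point mass at $x$ and $\mathcal W_2$ the 2-Wasserstein distance, so that $\mathcal W_2^2(\mathcal P,\mathcal A_x)=\int\|y-x\|^2\,\mathcal P(dy)$.

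**Proposition 1.** *As $n\to\infty$, $\mathcal W_2(\hat{\mathcal P}_K^*,\mathcal A_{\boldsymbol\xi_K^*})=O_p(r)$ uniformly over $\mathcal F_\alpha$, for arbitrary sequences $m$ and $m^*$. For $L$ as in Theorem 2, no distribution computed from the data achieves $o_p(r)$ uniformly.*

Shrinkage alone does not show that a distribution describes the uncertainty correctly. That question is answered next.

**Theorem 3.** *Let $n,m^*\to\infty$, with $m\ge2$ arbitrary and $M_n$ as in (2.5).*

*(a) If $m^*/M_n\to0$, then along every sequence of laws in $\mathcal F_\alpha$,*
$$\hat V-V\to_p0,\qquad m^{*1/2}\hat V^{-1/2}(\hat{\boldsymbol\xi}_K^*-\boldsymbol\xi_K^*)\to_dN(0,I_K).$$
*Hence the probability ellipsoids of $\hat{\mathcal P}_K^*$ have diameter $O_p(m^{*-1/2})$ and asymptotically exact coverage, uniformly over $\mathcal F_\alpha$.*

*(b) If in addition the law is fixed, (X4) holds and $\Xi$ is injective, then $m^*\Sigma_K^*-V\to_p0$, and the total variation distance between $\hat{\mathcal P}_K^*$ and $\mathcal P_K^*$ tends to zero in probability.*

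*(c) If $m^*/M_n\to\infty$ and $L$ is as in Theorem 2, no estimator of $\xi_k^*$ has error $O_p(m^{*-1/2})$ uniformly over the Gaussian laws in $\mathcal F_\alpha$.*

For smooth processes and sparse training data, the estimation term $m^*c_n$ in (1.2) is small relative to the predictive spread $m^{*-1/2}$ only if $m^*=o\{(n/\log n)^{2/9}\}$. Theorem 3 extends this range to $m^*=o(n)$.

We now let $K$ grow and consider the whole trajectory. Let $\mathcal G_K^*$ be the conditional law of $\sum_{k\le K}\xi_k^*\phi_k$ given the new subject's data. The estimate for this purpose needs no bias correction. Repeat Step 2 with $J_0$ replaced by $J=[(n/K)^{1/(4\alpha+2)}]$, and let $v_1,\dots,v_{K'}$ be the leading $K'=\min(K,J)$ eigenfunctions of the resulting pilot. Let $\hat{\mathcal G}_K^*$ be the law of $\sum_{k\le K'}\zeta_kv_k$, where $(\zeta_k)$ has the distribution (3.1) computed with $v_k$ in place of $\hat\phi_k$.

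**Theorem 4.** *Assume (X1)–(X3). For all $n\ge2q+6$, $1\le K\le n$ and $m,m^*\ge2$,*
$$E\,\mathcal W_2^2(\hat{\mathcal G}_K^*,\mathcal A_{X^{*c}})\le C\Big\{\sum_{k>K}\lambda_k+\frac K{m^*}+\Big(\frac Kn\Big)^{\alpha/(2\alpha+1)}\Big\},$$
*where $C$ depends only on $\alpha$ and $L$. The same bound without the last term holds for $\mathcal G_K^*$.*

Take $\alpha=1$ and $\lambda_k\asymp k^{-\alpha_0}$. The choice $K\asymp\min\{m^{*1/\alpha_0},n^{1/(3\alpha_0-2)}\}$ gives
$$m^{*-(\alpha_0-1)/\alpha_0}+n^{-(\alpha_0-1)/(3\alpha_0-2)}$$
for every $m^*$. Theorems 3 and 4 of GDM lead to $m^{*-(\alpha_0-1)/(3\alpha_0+1)}$, and with estimated parameters they obtain this rate only for $m^*=o(c_n^{-2/3})$. For known parameters, the exponent $(\alpha_0-1)/\alpha_0$ is familiar from learning curves in Gaussian process regression (Jin, Banerjee and Montúfar, 2021). The proof of Theorem 4 uses a standard excess risk inequality for principal components; see Reiss and Wahl (2020).

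## 4. Discussion and Concluding Remarks

Once the process has mean-square smoothness $1/4$, sparse training data cost nothing in the rate at which the scores of a new subject can be recovered. Predictive distributions of the usual root-$m^*$ width then remain valid as long as the new subject has far fewer measurements than there are training subjects. Beyond that point, uncertainty about the eigenfunctions dominates for every method.

The estimator is designed to establish rates. Its sample splitting is wasteful in the constants, and we have not studied it numerically. It uses a lower bound for $f$, and it uses $\alpha$ when $\alpha<1/4$. Theorems 1–3 keep $K$ fixed, and the last term in Theorem 4 is not claimed to be optimal. Within the Gaussian subclass our upper and lower bounds match if $\alpha\ge1/4$ or $m^*\le nm$. In the remaining case the matching lower bound uses non-Gaussian processes, and Gaussianity may permit a faster rate.

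---

# Supplement: Proofs and Auxiliary Results

## S1. Notation and Main Proofs

### S1.1 Notation

Constants $c,C>0$ may change from line to line. They depend only on $\alpha,L,\delta,K$, and only on $\alpha,L$ in statements that do not assume (B1). The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Functions also act as multiplication operators. Put
$$\rho=f/\hat f,\qquad \eta=\rho-1,\qquad Z^*=\rho X^{*c},\qquad G=\rho\,\Xi\rho .$$
Since $f\le1+L$, we have $0<\rho\le C$. Given $\hat f$, $G$ is the covariance operator of $Z^*$, and $\operatorname{tr}G\le C$. Let $\phi_k^\rho$ be its $k$th unit eigenfunction, with $\langle\phi_k^\rho,\phi_k\rangle\ge0$.

For a random element $y$ of complex $L^2$, define
$$\nu(y)=\sup_{\|x\|=1}E|\langle x,y-Ey\rangle|^2,\qquad \tau(y)=E\|y-Ey\|^2 .$$
Both $\nu^{1/2}$ and $\tau^{1/2}$ are seminorms. Applying a fixed operator multiplies them by at most its norm.

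Let $b=J_2^{-2a}\asymp(NN^*)^{-2a/(4a+1)}$. The definitions give
$$J_1\le N,\qquad J_2\le4J_1^2,\qquad J_2/(NN^*)\le b^2\le 1,\qquad b\le Cr. \tag{S1}$$
For $\alpha\ge1/4$ the last inequality follows from $(NN^*)^{-1/4}\le N^{*-1/2}\le n^{-1/2}+m^{*-1/2}$. This also shows that $r\asymp n^{-1/2}+m^{*-1/2}$ in that case.

Lemmas 1–5 are stated and proved in Section S2.

### S1.2 Proofs of the Results in Section 2

**Proof of Theorem 1.** By enlarging $C$ we may assume that $n$ is large. Fix $k\le K$ and drop it from $u_k,\phi_k,\phi_k^\rho,\hat\psi_k,\hat\phi_k$.

*The pilot.* Let
$$\mathcal E=\{\|\eta\|\le n^{-1/8},\ \|\Xi_0-P_0GP_0\|_{HS}\le n^{-1/8}\}.$$
By Lemmas 1 and 3, both norms have second moment at most $Cn^{-1/2}$. Hence $P(\mathcal E^c)\le Cn^{-1/4}$. Lemma 1 also gives $\|G-\Xi\|\le C\|\eta\|$ and
$$\|G-P_0GP_0\|\le2\|G\|^{1/2}\big(\operatorname{tr}\{(I-P_0)G\}\big)^{1/2}\le C(J_0^{-\alpha}+\|\eta\|).$$
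With $\Delta=G-\Xi_0$, it follows that on $\mathcal E$
$$\|\Delta\|+\|G-\Xi\|\le Cn^{-a/4}. \tag{S2}$$

By Weyl's inequality and (B1), the circle $\mathcal C=\{|z-\theta_k|=\delta/2\}$ stays at distance at least $\delta/4$ from the spectra of $\Xi_0$ and $G$, including $0$. It encloses only the $k$th eigenvalue of each. By the eigenvector expansion (S10) below, the unit vectors $u,\phi,\phi^\rho$ are within $Cn^{-a/4}$ of each other.

Through (S7), all expectations are conditional on the groups $I_f$ and $I_0$, and we work on $\mathcal E$. Put $R=(z-\Xi_0)^{-1}$ and $\psi=\langle\phi^\rho,u\rangle\phi^\rho$. The Riesz formula and the Neumann series give
$$\psi=\frac1{2\pi i}\oint_{\mathcal C}(z-G)^{-1}u\,dz=\frac1{2\pi i}\oint_{\mathcal C}\sum_{p\ge0}(R\Delta)^pRu\,dz. \tag{S3}$$
The residue in (2.2) is the corresponding integral over $\mathcal C$.

*Bias.* Since $\Xi_0=P_1\Xi_0P_1$, we have $R=R_0+R_1+R_2$ with $R_2=z^{-1}(I-P_2)$. Also $Ru=R_0u$, and these operators are bounded by $C$ on $\mathcal C$. By (S2) and $aq\ge2$, the terms $p>q$ in (S3) have total norm at most $Cn^{-1/2}$. Expand each term with $p\le q$ into products
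$$R_{\omega_p}\Delta\cdots R_{\omega_1}\Delta R_0u,\qquad \omega\in\{0,1,2\}^p.$$
The $\hat\Delta_l$, $l\ge1$, are independent with mean $P_2\Delta P_2$, and $R_j=P_2R_jP_2$ for $j=0,1$. Hence $E\hat\psi$ consists exactly of the products with $\omega\in\Omega_p$. Every omitted word contains a letter 2 or at least two letters 1.

For $j=1,2$ we have $R_j\Xi_0=\Xi_0R_j=0$. Any factor $\Delta$ adjacent to such an $R_j$ can therefore be replaced by $G^{1/2}G^{1/2}$. If a product is multiplied on the left by $G^{1/2}$, each $R_j$ with $j\ge1$ is then enclosed by its own pair of factors $G^{1/2}$. If the product is instead multiplied by $P_1$, it vanishes unless $\omega_p=0$, and in that case the same conclusion holds. Because $J_j\ge J_f$, Lemma 1(iii) gives
$$\|G^{1/2}R_jG^{1/2}\|\le C\operatorname{tr}\{(I-P_j)G\}\le CJ_j^{-2a},\qquad j=1,2.$$
After either multiplication, each omitted product thus has norm at most $C\max(J_2^{-2a},J_1^{-4a})\le Cb$, by (S1). The number of words is bounded and $u=P_1u$, so
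$$\|G^{1/2}(E\hat\psi-\psi)\|+|\langle u,E\hat\psi-\psi\rangle|\le C(n^{-1/2}+b). \tag{S4}$$

*Variance.* Fix $z\in\mathcal C$ and $\omega\in\Omega_p$ with $p\le q$. Let $y_0=R_0u$ and $y_l=R_{\omega_l}\hat\Delta_ly_{l-1}$. Then $\|Ey_l\|\le C$. With $W_l=\hat G_l-P_2GP_2$, which is independent of $y_{l-1}$,
$$y_l-Ey_l=R_{\omega_l}\Delta(y_{l-1}-Ey_{l-1})+R_{\omega_l}W_ly_{l-1}.$$
Write $\nu_l=\nu(y_l)$ and $\tau_l=\tau(y_l)$, so $\nu_0=\tau_0=0$. Since $R_0=R_0P_1$ and $R_1=R_1P_2$, Lemma 3 yields
$$\begin{aligned}\nu_l&\le C\nu_{l-1}+Cn^{-1}(1+\nu_{l-1}+\tau_{l-1}/m),\\ \tau_l&\le C\tau_{l-1}+C(n^{-1}+J_{1+\omega_l}/N)(1+\nu_{l-1}+\tau_{l-1}/m).\end{aligned}$$
We follow this recursion along the word.

- Before a letter 1 occurs, induction and $J_1\le N$ give $\nu_l\le C/n$ and $\tau_l\le C(n^{-1}+J_1/N)\le C$.
- At the letter 1, we get $\nu_l\le C/n$ and $\tau_l\le C(n^{-1}+J_2/N)$.
- All later letters are 0. Because $J_1\le N$, these steps preserve the bounds $\tau_l\le C(n^{-1}+J_2/N)$ and $\nu_l\le C(n^{-1}+J_2/N^2)\le C$, up to constants.

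Sum over the words, integrate over $\mathcal C$ by Minkowski's inequality, and use $J_2/N^2\le b^2$. This gives
$$\nu(\hat\psi)\le C(n^{-1}+b^2),\qquad \tau(\hat\psi)\le C(n^{-1}+J_2/N). \tag{S5}$$

*Conclusion.* The curve $Z^*$ is independent of $\hat\psi$ and has covariance $G$. Therefore
$$E\langle Z^*,\hat\psi-\psi\rangle^2\le\|G^{1/2}(E\hat\psi-\psi)\|^2+\nu(\hat\psi)\operatorname{tr}G\le C(n^{-1}+b^2).$$
By (S4) and (S5), $E\langle u,\hat\psi-\psi\rangle^2$ obeys the same bound. Now $\phi^\rho=\psi/\langle u,\psi\rangle^{1/2}$ with $\langle u,\psi\rangle\ge1/2$, and $x\mapsto\max(x,1/2)^{-1/2}$ is bounded and Lipschitz. Using independence again,
$$E\langle Z^*,\hat\phi-\phi^\rho\rangle^2\le C(n^{-1}+b^2). \tag{S6}$$
In particular $E\langle\hat\phi,G\hat\phi\rangle=E\langle Z^*,\hat\phi\rangle^2\le C$. By (S5), $E\|\hat\phi\|^2\le C(1+J_2/N)$. Lemma 4 and (S1) then give
$$E\langle\hat Z-Z^*,\hat\phi\rangle^2\le C\{(1+J_2/N)/N^*+n^{-1}\}\le Cr^2. \tag{S7}$$
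Finally,
$$\hat\xi_k^*-\xi_k^*=\langle\hat Z-Z^*,\hat\phi\rangle+\langle Z^*,\hat\phi-\phi^\rho\rangle+\{\langle Z^*,\phi^\rho\rangle-\xi_k^*\}. \tag{S8}$$
Removing the conditioning and applying (S7), (S6) and Lemma 2 to the three terms gives $E(|\hat\xi_k^*-\xi_k^*|1_{\mathcal E})\le Cr$. Markov's inequality and the bound on $P(\mathcal E^c)$ complete the proof. ∎

**Proof of Theorem 2.** It suffices to prove the bound separately with $r$ replaced by each of
$$m^{*-1/2},\qquad n^{-1/2},\qquad (Nm^*)^{-2\alpha/(4\alpha+1)},\qquad N^{-4\alpha/(4\alpha+1)}.$$
The first three constructions are Gaussian, and the first two allow complete training curves.

Take $f=1$ and standard normal errors. Let $e_1,\dots,e_{K+1}$ be smooth orthonormal functions supported in $[0,1/2]$. Let $X^0=\sum_{l\le K+1}\zeta_le_l$, with independent $\zeta_l\sim N(0,\gamma_l)$ and $\gamma_l=2\delta(K+2-l)$.

*(i) The term $m^{*-1/2}$.* Let $X=X^0$. Given all data and the other scores of $X^*$, $\xi_k^*$ is normal with variance
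$$\Big\{\gamma_k^{-1}+\sum_je_k^2(T_j^*)\Big\}^{-1}\ge c/m^*.$$
For a small constant $c_1$, two intervals of length $2c_1m^{*-1/2}$ centered at $\pm\check\xi$ thus have total conditional probability at most $1/2$.

*(ii) The term $n^{-1/2}$.* Rotate $(e_k,e_{k+1})$ in $X^0$ by the angle $\pm\vartheta$, where $\vartheta=c_1n^{-1/2}$. The two joint laws of all $n+1$ complete curves and their measurements have Kullback–Leibler divergence at most $C(n+1)\vartheta^2$. Their total variation distance is therefore at most $Cc_1$.

With $x=\langle X^*,e_k\rangle$ and $y=\langle X^*,e_{k+1}\rangle$, the scores under the two laws are $x\cos\vartheta\pm y\sin\vartheta$. The event $\{x,y\in[1,2]\}$ has probability at least a constant $c_2$ under both laws. On it the two scores are positive and at least $2\sin\vartheta$ apart. The two probabilities of a loss of at least $\sin\vartheta$ thus sum to at least $c_2-Cc_1$, which exceeds $c_2/2$ for small $c_1$.

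*Rough perturbations.* Fix a nonzero smooth function $\beta$ supported in $(0,1)$. For an integer $H$ and $h=1/(2H)$, let
$$w_d(t)=h^\alpha\beta\{(t-1/2)/h-d+1\},\qquad w=\sum_{d=1}^Hs_dw_d,\qquad s_d\in\{-1,1\}.$$
The $w_d$ have disjoint supports in $[1/2,1]$, and $\|w_d\|^2=h^{2\alpha+1}\|\beta\|^2$. The norm $\varepsilon=\|w\|\asymp h^\alpha$ does not depend on the signs. Also
$$|w(t)-w(t')|\le C\min(h^\alpha,h^{\alpha-1}|t-t'|)\le C|t-t'|^\alpha .$$
The covariance operators below differ from that of $X^0$ by $O(\varepsilon)$. All the laws used therefore lie in $\mathcal F_\alpha$ when $h$ is small and $L$ is large. We give the $s_d$ independent uniform priors and bound the average error probability from below.

*(iii) The term $(Nm^*)^{-2\alpha/(4\alpha+1)}$.* Let $X=X^0+\upsilon w$, where $\upsilon=\zeta_k+\zeta_0$ and $\zeta_0$ is an independent standard normal variable. The span of $e_k$ and $w/\varepsilon$ is invariant under $\Xi$, which acts on it by
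$$\begin{pmatrix}\gamma_k&\gamma_k\varepsilon\\ \gamma_k\varepsilon&(\gamma_k+1)\varepsilon^2\end{pmatrix}.$$
For small $h$, $\phi_k=x_1e_k+x_2w/\varepsilon$ with $x_1\ge1/2$ and $x_2=\gamma_k\varepsilon x_1/\{\lambda_k-(\gamma_k+1)\varepsilon^2\}\asymp\varepsilon$. Neither coefficient depends on the $s_d$, and
$$\xi_k^*=x_1\zeta_k^*+x_2\varepsilon\upsilon^*.$$

Reveal to the statistician all times, all random coefficients of the training curves, and $\zeta_1^*,\dots,\zeta_{K+1}^*,|\upsilon^*|$. The event $\mathcal B=\{\zeta_k^*,|\upsilon^*|\in[1,2]\}$ has fixed positive probability. On $\mathcal B$, the sign $s$ of $\upsilon^*$ takes each value with conditional probability at least $(1+e^8)^{-1}$. The two possible values of $\xi_k^*$ are known, positive and at least $c\varepsilon^2$ apart. An estimator with loss less than half this distance therefore identifies $s$.

Given the revealed variables, project the training measurements and the new measurements in the support of $w_d$ onto their respective signal directions. These projections are sufficient for $(s,s_1,\dots,s_H)$. They form the experiment of Lemma 5 with
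$$g_d^2=\sum_{i,j}\upsilon_i^2w_d^2(T_{ij}),\qquad g_d'^2=\upsilon^{*2}\sum_jw_d^2(T_j^*).$$
By independence, $E\sum_dg_d^2g_d'^2\le CNm^*h^{4\alpha+1}$. By Lemma 5 and Jensen's inequality, any rule misidentifies $s$ on $\mathcal B$ with probability at least
$$c\{P(\mathcal B)-C(Nm^*h^{4\alpha+1})^{1/2}\}.$$
Choose the smallest $H$ with $Nm^*h^{4\alpha+1}\le c_1$, for a small constant $c_1$. This probability is then bounded below, and $\varepsilon^2\asymp(Nm^*)^{-2\alpha/(4\alpha+1)}$.

*(iv) The term $N^{-4\alpha/(4\alpha+1)}$.* Now let $s\in\{-1,1\}$ be a parameter with a uniform prior, and let
$$X=X^0+(\chi\zeta_k+s\chi'\zeta_{k+1})w,$$
where $(\chi,\chi')$ is independent of $X^0$ and uniform on $\{(1,0),(0,1),(0,0)\}$. On the invariant span of $e_k,e_{k+1},w/\varepsilon$, the operator $\Xi$ acts by
$$\begin{pmatrix}\gamma_k&0&\gamma_k\varepsilon/3\\0&\gamma_{k+1}&s\gamma_{k+1}\varepsilon/3\\ \gamma_k\varepsilon/3&s\gamma_{k+1}\varepsilon/3&(\gamma_k+\gamma_{k+1})\varepsilon^2/3\end{pmatrix}.$$
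So $\phi_k$ has coordinates $(x_1,sx_2,x_3)$, where the $x_j$ depend on none of the signs and $(x_1,x_2,x_3)\to(1,0,0)$ as $\varepsilon\to0$. The third row of the eigenvalue equation gives $x_3\asymp\varepsilon$. The second then gives $x_2=\gamma_{k+1}\varepsilon x_3/\{3(\lambda_k-\gamma_{k+1})\}\asymp\varepsilon^2$.

Reveal all times and the variables $\zeta_l,\chi,\chi'$ of all subjects. On the event $\mathcal B=\{\chi^*=\chi'^*=0,\ \zeta_k^*,\zeta_{k+1}^*\in[1,2]\}$, the new subject's data carry no information about the signs. The score $\xi_k^*=x_1\zeta_k^*+sx_2\zeta_{k+1}^*$ takes one of two positive values at least $c\varepsilon^2$ apart. The training data reduce to the experiment of Lemma 5 with
$$g_d^2=\sum_{i,j}\chi_i\zeta_{ik}^2w_d^2(T_{ij}),\qquad g_d'^2=\sum_{i,j}\chi_i'\zeta_{i,k+1}^2w_d^2(T_{ij}).$$
Since $\chi_i\chi_i'=0$, only pairs of distinct subjects contribute to $g_d^2g_d'^2$. Thus $E\sum_dg_d^2g_d'^2\le CN^2h^{4\alpha+1}$. We conclude as in (iii), with $N^2$ in place of $Nm^*$. ∎

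### S1.3 Proofs of the Results in Section 3

**Proof of Proposition 1.** We have
$$\mathcal W_2^2(\hat{\mathcal P}_K^*,\mathcal A_{\boldsymbol\xi_K^*})=\|\hat{\boldsymbol\xi}_K^*-\boldsymbol\xi_K^*\|^2+\operatorname{tr}\hat V/m^*.$$
Theorem 1 controls the first term. Lemma 4 gives $E\hat\sigma^2\le C$, so $\operatorname{tr}\hat V=O_p(1+J_2/N)$ by (S5). The second term is then $O_p(r^2)$ by (S1). For the converse, the mean of any distribution $\mathcal P$ is within $\mathcal W_2(\mathcal P,\mathcal A_x)$ of $x$, and Theorem 2 applies to this mean. ∎

The next two proofs use a comparison estimator based on the true parameters. Define
$$\mathbf S=\operatorname*{ave}_{j>\ell}\frac{\Phi_K(T_j^*)\epsilon_j^*}{f(T_j^*)},\qquad 
\boldsymbol\xi^\circ=\int\Phi_K(\bar X-\mu)+\operatorname*{ave}_{j>\ell}\frac{\Phi_K(T_j^*)\{Y_j^*-\bar X(T_j^*)\}}{f(T_j^*)}.$$
Let $\pi^*=\sup_tE\{\bar X(t)-X^*(t)\}^2$. By Lemma 4, $\pi^*$ is bounded and tends to zero as $m^*\to\infty$. Given $X^*$ and $\bar X$, the vector $\boldsymbol\xi^\circ-\boldsymbol\xi_K^*-\mathbf S$ is a centered average of $m^*-\ell\ge m^*/2$ independent terms. Under (X1)–(X3) alone, for each $k$,
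$$E(\xi_k^\circ-\xi_k^*-S_k)^2\le C\pi^*/m^*,\qquad ES_k^2=V_{kk}/(m^*-\ell)\le C/m^*. \tag{S9}$$

**Proof of Theorem 3.** The signs of the $\phi_k$ are determined by the training data, which are independent of the new subject. We may treat them as fixed in statements about $\mathbf S$ and $\mathcal P_K^*$.

(a) Note that $M_n=\min(n,N^{4a})$. Eventually $N^*=m^*$, and then
$$J_2/N\asymp m^*b^2\asymp(m^*/N^{4a})^{1/(4a+1)}\to0.$$
Since also $m^*/n\to0$, (S6) and Lemma 2 show that the last two terms of (S8) are $o_p(m^{*-1/2})$.

On $\mathcal E$, the conditional mean of $\hat\psi_k$ is within $Cn^{-a/4}$ of $u_k$, because every product with $p\ge1$ contains a factor $\Delta$. Also $\tau(\hat\psi_k)\to0$ by (S5). Hence $\|\hat\phi_k-\phi_k\|\to_p0$. As $\|\phi_k\|_\infty\le\|\Gamma\|_\infty/\lambda_k\le C$ and $\|\eta\|\to_p0$, we also have $\|\hat\phi_k/\hat f-\phi_k/f\|\to_p0$.

Write the first term of (S8) as $U^*-U^\mu$, as in the proof of Lemma 4 with $g=\hat\phi_k$. That proof gives $U^\mu=O_p(n^{-1/2})$. Separating the errors $\epsilon_j^*$ from $X^*-\bar X$ in $U^*$, we find
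$$E\{(U^*-S_k)^2\mid\text{training data}\}\le\frac C{m^*}\big(\pi^*\|\hat\phi_k\|^2+\|\hat\phi_k/\hat f-\phi_k/f\|^2\big)=o_p(1/m^*).$$
Consequently $\hat{\boldsymbol\xi}_K^*-\boldsymbol\xi_K^*=\mathbf S+o_p(m^{*-1/2})$.

The summands of $\mathbf S$ are i.i.d. and centered, with bounded fourth moments and covariance $V$. The eigenvalues of $V$ lie in $[c,C]$. Lyapunov's theorem and $\ell/m^*\to0$ give $m^{*1/2}V^{-1/2}\mathbf S\to_dN(0,I_K)$. Finally, (X2) and $\pi^*\to0$ give $\hat\sigma^2-\sigma^2\to_p0$. Together with the convergence of $\hat\phi_k$ and $\hat\phi_k/\hat f$, this yields $\hat V-V\to_p0$. All bounds used are uniform over $\mathcal F_\alpha$.

(b) Since $\tilde{\boldsymbol\xi}_K^*$ is the conditional mean, (S9) gives
$$m^*E\operatorname{tr}\Sigma_K^*+m^*E\|\boldsymbol\xi^\circ-\tilde{\boldsymbol\xi}_K^*\|^2=m^*E\|\boldsymbol\xi^\circ-\boldsymbol\xi_K^*\|^2\to\operatorname{tr}V. \tag{$*$}$$

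For a matching lower bound, fix $M\ge K$ and condition additionally on the process $X^{*c}-\sum_{k\le M}\xi_k^*\phi_k$. Under (X4) this can only reduce the conditional covariance. Thus $\Sigma_K^*$ dominates the upper left $K\times K$ block of
$$\Big\{\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_M^{-1})+\sigma^{-2}\sum_j\Phi_M(T_j^*)\Phi_M(T_j^*)^T\Big\}^{-1}.$$
By the law of large numbers, $m^*$ times this block converges in probability to the corresponding block $V_M$ of $\sigma^2(\int\Phi_M\Phi_M^Tf)^{-1}$. For $x\in\mathbb R^K$,
$$x^TV_Mx=\sigma^2\sup_{g\in\operatorname{span}(\phi_1,\dots,\phi_M)}\Big\{2\langle g,x^T\Phi_K\rangle-\int g^2f\Big\}.$$
Injectivity of $\Xi$ makes the eigenfunctions complete. As $M\to\infty$, the right side therefore increases to $\sigma^2\int(x^T\Phi_K)^2/f=x^TVx$.

So for every $\varepsilon>0$, $m^*\Sigma_K^*-V+\varepsilon I_K$ is positive semidefinite with probability tending to one. As $\Sigma_K^*$ is positive semidefinite, the negative part of $\operatorname{tr}(m^*\Sigma_K^*-V)$ is bounded, and hence tends to zero in mean. By $(*)$, so does its positive part, and $m^*E\|\boldsymbol\xi^\circ-\tilde{\boldsymbol\xi}_K^*\|^2\to0$. Convergence of the trace and the matrix lower bound together give $m^*\Sigma_K^*-V\to_p0$.

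By (a) and (S9), $\hat{\boldsymbol\xi}_K^*-\boldsymbol\xi^\circ=o_p(m^{*-1/2})$. After centering at $\tilde{\boldsymbol\xi}_K^*$ and scaling by $m^{*1/2}$, both $\hat{\mathcal P}_K^*$ and $\mathcal P_K^*$ are therefore normal laws whose parameters tend to $(0,V)$. Since $V$ is nonsingular, their total variation distance tends to zero in probability.

(c) Multiplied by $m^{*1/2}$, the Gaussian lower bound in Theorem 2 is at least a constant times
$$(m^*/n)^{1/2}+(m^*/N^{4\alpha})^{1/(8\alpha+2)},$$
which diverges when $m^*/M_n\to\infty$. ∎

**Proof of Theorem 4.** For $\mathcal G_K^*$, the expected squared distance equals
$$2\sum_{k\le K}E\operatorname{var}(\xi_k^*\mid\text{data})+\sum_{k>K}\lambda_k .$$
Each expected conditional variance is at most $E(\xi_k^\circ-\xi_k^*)^2\le C/m^*$, by (S9). This proves the second assertion.

For the first, let $\hat\Pi$ be the projection onto the span of $v_1,\dots,v_{K'}$. The covariance of $\hat{\mathcal G}_K^*$ has expected trace at most $CK/m^*$. Its mean $\hat\Pi\hat Z$ satisfies
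$$\|\hat\Pi\hat Z-X^{*c}\|^2\le3\|\hat\Pi(\hat Z-Z^*)\|^2+3\|\eta X^{*c}\|^2+3\|(I-\hat\Pi)Z^*\|^2.$$
By Lemmas 4 and 1, the first two terms have means at most $CK(1/m^*+1/n)$ and $Cn^{-1/2}$. The third has mean $3E\operatorname{tr}\{(I-\hat\Pi)G\}$.

Let $\Pi'$ project onto a $K'$-dimensional subspace of the range of $P^J$ that contains $P^J\phi_1,\dots,P^J\phi_K$. Then
$$\operatorname{tr}\{(I-\Pi')G\}\le E\Big(\Big\|Z^*-P^J\sum_{k\le K}\xi_k^*\phi_k\Big\|^2\,\Big|\,\hat f\Big)\le C\Big(\|\eta\|^2+J^{-2\alpha}+\sum_{k>K}\lambda_k\Big).$$
Let $\Xi^J$ be the pilot at resolution $J$. By the definition of the $v_k$, $\operatorname{tr}(\hat\Pi\Xi^J)\ge\operatorname{tr}(\Pi'\Xi^J)$. Hence
$$\operatorname{tr}\{(\Pi'-\hat\Pi)G\}\le\operatorname{tr}\{(\Pi'-\hat\Pi)(P^JGP^J-\Xi^J)\}\le2K^{1/2}\|P^JGP^J-\Xi^J\|_{HS}.$$
By Lemma 3 the right side has mean at most $CJ(K/n)^{1/2}$. With our choice of $J$, each of $J^{-2\alpha}$, $J(K/n)^{1/2}$, $K/n$ and $n^{-1/2}$ is at most $C(K/n)^{\alpha/(2\alpha+1)}$. ∎

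## S2. Auxiliary Results and Proofs

In Lemmas 1–4 we assume (X1)–(X3) and $n\ge2q+6$, so that $n_0\ge cn$. Resolutions $J$ are powers of two.

**Lemma 1.**

*(i) $E\|\eta\|^2\le Cn^{-1/2}$, and $E|\langle\eta,g\rangle|\le Cn^{-1/2}\|g\|$ for every fixed $g\in L^2$.*

*(ii) $\|G-\Xi\|\le C\|\eta\|$ and $\|\eta\,\Xi\eta\|\le C\|\eta\|^2$, where $\|\eta\|$ is the $L^2$ norm.*

*(iii) $\operatorname{tr}\{(I-P^J)G\}\le C(J^{-2\alpha}+\|\eta\|^2)$. If $J\ge J_f$, the term $\|\eta\|^2$ can be omitted.*

*Proof.* (i) Uniformly in $t$,
$$E\{\tilde f(t)-f(t)\}^2\le C(J_f/n+J_f^{-2})\le Cn^{-1/2}.$$
Since $|\hat f-f|\le|\tilde f-f|$, we have $|\eta|\le2L|\tilde f-f|$, which gives the first claim.

Truncation occurs only where $|\tilde f-f|>1/(2L)$, so $0\le\hat f-\tilde f\le2L(\tilde f-f)^2$. From $\eta=(f-\hat f)/f+(f-\hat f)^2/(f\hat f)$ we obtain
$$|\eta-(f-\tilde f)/f|\le C(\tilde f-f)^2.$$
This remainder contributes at most $Cn^{-1/2}\int|g|$ to $E|\langle\eta,g\rangle|$. The quantity $\langle\tilde f,g/f\rangle$ is the average of $\{P^{J_f}(g/f)\}(T_{i1})$ over $I_f$. It has variance at most $C\|g\|^2/n$, and its mean differs from $\langle f,g/f\rangle$ by at most $C\|g\|/J_f$. The second claim follows.

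(ii) We have $G-\Xi=\eta\Xi+\Xi\eta+\eta\,\Xi\eta$. Since $\Gamma$ is bounded, the three kernels have $L^2$ norms at most $C\|\eta\|$, $C\|\eta\|$ and $C\|\eta\|^2$. Also $\|\eta\|\le C$.

(iii) Given $\hat f$, the trace equals $E\|(I-P^J)\rho X^c\|^2$. For any process $Y$, Jensen's inequality gives
$$E\|(I-P^J)Y\|^2\le\sup_{|s-t|\le1/J}E\{Y(s)-Y(t)\}^2 .$$
The right side is at most $CJ^{-2\alpha}$ for $Y=X^c$ and for $Y=fX^c$. The first assertion follows from $\rho X^c=X^c+\eta X^c$. If $J\ge J_f$, multiplication by the bounded step function $1/\hat f$ commutes with $P^J$, which gives the second. ∎

**Lemma 2.** *If (B1) also holds, then for $k\le K$ and $n$ large,*
$$E\big(|\langle Z^*,\phi_k^\rho\rangle-\xi_k^*|\,1\{\|\eta\|\le n^{-1/8}\}\big)\le Cn^{-1/2}.$$

*Proof.* The absolute value does not depend on the sign of $\phi=\phi_k$, which we take as fixed. Let $Q$ equal $(\lambda_k-\Xi)^{-1}$ on $\phi^\perp$ and zero on $\phi$, so $\|Q\|\le1/\delta$. For a compact self-adjoint $D$ of sufficiently small norm, the $k$th unit eigenfunction of $\Xi+D$, signed to agree with $\phi$, is
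$$\phi+QD\phi+O(\|D\|^2). \tag{S10}$$
Indeed, expanding around $\Xi$ as in (S3) gives this expression for the spectral projection of $\phi$. Its norm is $1+O(\|D\|^2)$ because $QD\phi\perp\phi$.

Apply (S10) with $D=G-\Xi$ and use Lemma 1(ii). Since $Z^*=X^{*c}+\eta X^{*c}$,
$$\langle Z^*,\phi_k^\rho\rangle-\xi_k^*=\langle\eta X^{*c},\phi\rangle+\langle X^{*c},Q(\eta\Xi+\Xi\eta)\phi\rangle+O\big(\|X^{*c}\|\|\eta\|^2+\|\eta X^{*c}\|\|\eta\|\big).$$
The two leading terms sum to $\langle\eta,g\rangle$, where $g=\phi\,\{X^{*c}+(\lambda_k+\Xi)QX^{*c}\}$. This function is independent of $\eta$, and $\|g\|\le C\|X^{*c}\|$ because $\|\phi\|_\infty\le\|\Gamma\|_\infty/\delta$. Lemma 1(i) gives $E|\langle\eta,g\rangle|\le Cn^{-1/2}$. Since $E(\|\eta X^{*c}\|^2\mid\eta)\le C\|\eta\|^2$, the remainder has mean at most $CE\|\eta\|^2\le Cn^{-1/2}$. ∎

**Lemma 3.** *Condition on $\hat f$ and let $W=\hat G_l-P_2GP_2$. Then $EW=0$. Let $y$ be a random element of the complexified range of $P_2$, independent of $W$, and put $\Lambda=\|Ey\|^2+\nu(y)+\tau(y)/m$. For $J\le J_2$,*
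$$\nu(Wy)\le C\Lambda/n,\qquad \tau(P^JWy)\le C(n^{-1}+J/N)\Lambda,\qquad E\|P^JWP^J\|_{HS}^2\le CJ^2/n.$$

*Proof.* For one pair write $A=A_i-A_{i'}$ and $B=B_i-B_{i'}$. Given the two curves, $A$ and $B$ are independent with common mean $D=P_2\{\rho(X_i-X_{i'})\}$. Thus $E(A\otimes B)/2=P_2GP_2$, and $EW=0$.

Let $F=1+X_i^2+X_{i'}^2$. Then $\sup_tEF^2(t)\le C$ and $\|D\|^2\le C\int F$. Each of $A_i,B_i$ averages at least $m/3$ terms that are independent given the curve. So for $x$ in the range of $P_2$,
$$E(|\langle A,x\rangle|^2\mid X_i,X_{i'})\le|\langle D,x\rangle|^2+\frac Cm\int|x|^2F, \tag{S11}$$
and likewise for $B$. By Minkowski's inequality, the $L^2(P)$ norm of the right side is:

- at most $C$ if $\|x\|\le1$;
- at most $C(1+J/m)$ after summing over the $J$ normalized cell indicators $x$ that span the range of $P^J$, since their squares sum to $J$;
- at most $C\Lambda$ after setting $x=y$ and averaging over $y$, since $E_y|\langle D,y\rangle|^2\le\{\|Ey\|^2+\nu(y)\}\|D\|^2$ and $E\|y\|^2=\|Ey\|^2+\tau(y)$.

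Given $y$, the $n_0$ pairs are independent, so
$$E|\langle x,Wy\rangle|^2\le n_0^{-1}E\big(|\langle A,x\rangle|^2|\langle B,y\rangle|^2\big).$$
Condition on the curves, use the conditional independence of $A$ and $B$, and apply the Cauchy–Schwarz inequality. The first and third bounds in the list give the claim for $\nu$, where a general unit vector $x$ may be replaced by $P_2x$. The second and third give the claim for $\tau$. The last claim follows by applying the bound for $\nu$ to each of the $J^2$ matrix entries. ∎

**Lemma 4.** *We have $\pi^*=\sup_tE\{\bar X(t)-X^*(t)\}^2\le C(\ell^{-\alpha}+\ell^{-1/2})$. Condition on all training groups other than $I_\mu$, and let $g$ be a real function in the range of $P_2$ determined by them. Then*
$$E\langle\hat Z-Z^*,g\rangle^2\le C\big(\|g\|^2/N^*+\langle g,Gg\rangle/n\big).$$

*Proof.* Let $M$ be the number of the first $\ell$ times that fall in the cell containing $t$. Given the times, the mean squared error of $\bar X(t)$ is at most $C\ell^{-\alpha}+C/(1+M)$, also when $M=0$. The count $M$ is binomial with success probability $p\ge c\ell^{-1/2}$, and $E(1+M)^{-1}\le1/\{(\ell+1)p\}$. This proves the first claim. In particular $\sup_tE\bar X^2(t)\le C$.

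Take the inner product of (2.3) with $g$. Given $X^*$ and $\bar X$, the two averages have means $\langle g,\rho(X^*-\bar X)\rangle$ and $\langle g,\rho(\mu-\bar X)\rangle$, whose difference is $\langle g,Z^*\rangle$. Thus $\langle\hat Z-Z^*,g\rangle=U^*-U^\mu$, where $U^*$ and $U^\mu$ are the centered averages. Their conditional variances are at most
$$\frac C{m^*}\int g^2\{1+(X^*-\bar X)^2\}\qquad\text{and}\qquad\frac Cn\Big\{\langle g,Gg\rangle+\frac1m\int g^2(1+\bar X^2)\Big\}.$$
The second bound splits the variance of one subject's average into parts between and within subjects. Since $(X^*,\bar X)$ is independent of the training data, taking expectations proves the second claim. ∎

**Lemma 5.** *Let $g_d,g_d'\ge0$, $d=1,\dots,H$, be given, and let $s_1,\dots,s_H$ be independent uniform signs. Given these signs, let $U_d\sim N(s_dg_d,1)$ and $U_d'\sim N(s\,s_dg_d',1)$ be independent. Denote by $\mathbb P_s$ the marginal law of $(U_d,U_d')_{d\le H}$ for $s=\pm1$. Then the total variation distance between $\mathbb P_1$ and $\mathbb P_{-1}$ is at most $(8\sum_dg_d^2g_d'^2)^{1/2}$.*

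*Proof.* Relative to the standard normal law, $(U_d,U_d')$ has density
$$e^{-(g_d^2+g_d'^2)/2}\cosh(g_dU_d)\cosh(g_d'U_d')(1+s\,t_d),\qquad t_d=\tanh(g_dU_d)\tanh(g_d'U_d').$$
Let $\mathbb P_0$ be the product of the $2H$ marginal laws, which do not depend on $s$. Then $d\mathbb P_s/d\mathbb P_0=\prod_d(1+s\,t_d)$. By symmetry $E_0t_d=0$. Moreover,
$$E_0\tanh^2(g_dU_d)\le\min\{1,g_d^2(1+g_d^2)\}\le2g_d^2,$$
and similarly for $U_d'$, so $E_0t_d^2\le4g_d^2g_d'^2$. By Jensen's inequality, the Kullback–Leibler divergence of $\mathbb P_s$ from $\mathbb P_0$ is at most
$$\log E_0(d\mathbb P_s/d\mathbb P_0)^2=\sum_d\log(1+E_0t_d^2)\le4\sum_dg_d^2g_d'^2.$$
Pinsker's inequality and the triangle inequality finish the proof. ∎
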